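# A Classification of the Directional Derivatives That Have a Chain Rule for Lipschitz Functions on Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

All generalized directional derivatives of Lipschitz functions on Euclidean spaces that satisfy Ward's chain rule for nondecreasing outer functions are determined. The derivative is assumed to be finite, local, positively homogeneous, and correct on linear functions. Neither convexity nor semicontinuity is assumed. Every such derivative is the maximum of a Dini derivative along a filter and a Clarke derivative modulo an ideal of remainders. The convex ones correspond bijectively to the proper ideals. In particular, the Michel–Penot subgradient is the only convex subgradient in this class that is a singleton exactly at points of differentiability.

## 1. Introduction

A tangent cone $A$, applied to the epigraph of a function $f$, yields a directional derivative $f^A$ and a subgradient $\partial^A f$. Many cones have been proposed, and they are judged largely by the calculus they support. Ward [15] gave a general method for proving the chain rule

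$$(F\circ f)^A(x;v)\le F^A\big(f(x);f_1^A(x;v),\dots,f_m^A(x;v)\big) \tag{1}$$

for nondecreasing $F$. (His method also allows several cones in one formula; we consider a single cone.) He carried it out for two examples, the Ursescu cone $k$ [12] and the Clarke cone $T$ [2]. For a Lipschitz function with $f(0)=0$, these give

$$f^k(0;v)=\limsup_{t\downarrow0}\frac{f(tv)}t,\qquad f^T(0;v)=\limsup_{x\to0,\ t\downarrow0}\frac{f(x+tv)-f(x)}t .$$

In this paper we ask what other solutions (1) has. Each of the two examples can be relaxed:

(i) in the first, $t$ may be restricted to a filter of scales, of either sign;

(ii) in the second, an error $\omega(|x|+t)$ from a prescribed ideal of remainders may be allowed in the numerator.

Our main result, Theorem 2.6, is that there is nothing else. On Lipschitz functions in finite dimensions, every finite, local, positively homogeneous solution of (1) that is correct on affine functions is the maximum of a derivative of type (i) and one of type (ii). After a normalization, the filter and the ideal are unique. Difference quotients do not appear in the hypotheses; they are forced by the chain rule.

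Earlier work on this question constructed examples or gave sufficient conditions. Michel and Penot [8], Treiman [10], and Ward [13] found convex subgradients that are smaller than Clarke's and still have a calculus, and Ward [14] asked which subgradients have sum formulas. Treiman [11] constructed infinitely many convex tangent cones between those of Clarke and Michel–Penot. The idea of interpolating between these two, which (ii) also does, is his.

The minimality and uniqueness theorems of Ioffe [4, 5] go in the converse direction. They assume robustness, that is, upper semicontinuity in the base point, and this excludes the Ursescu and Michel–Penot constructions. For smooth functions, the chain rule has been solved as an operator equation or inequality by Artstein-Avidan, König, and Milman [1, 6]. We know of no previous description of all solutions of (1), even of the convex ones.

The paper is arranged as follows. Section 2 defines the two families and states the classification. Section 3 represents an arbitrary solution by limits of difference quotients. Sections 4 and 5 prove the two inequalities that make up the theorem. Section 6 treats the convex and the monotone solutions.

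We write $\mathcal L_n$ for the set of Lipschitz functions $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$, and $|\cdot|$ for the Euclidean norm. A function is *isotone* if it is nondecreasing in each variable. We put $a_\pm:=\max(\pm a,0)$. The middle one of three numbers is denoted $\operatorname{med}(a,b,c)$; this is an isotone Lipschitz function of $(a,b,c)$.

## 2. Two Families of Directional Derivatives

We first say precisely what is being classified.

**Definition 2.1.** A *calculus* is a rule $D$ that assigns to each $f\in\mathcal L_n$, for every $n\ge1$, a function $Df:\mathbb R^n\to\mathbb R$, subject to these conditions:

(D1) $Df$ depends only on the germ of $f$ at $0$, and $Df(\lambda v)=\lambda Df(v)$ for $\lambda>0$.

(D2) $D\ell=\ell$ for every linear function $\ell$.

(D3) If $f_1,\dots,f_m\in\mathcal L_n$ and $F\in\mathcal L_m$ is isotone, then
$$D(F\circ f)(v)\le DF\big(Df_1(v),\dots,Df_m(v)\big)\quad\text{for all }v.$$

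The calculus is *convex* if every $Df$ is convex.

Note that (D1) gives $Df(0)=0$.

*Remark 2.2.* (a) Nothing is lost by working at the origin. Suppose that, on locally Lipschitz functions, $f^A$ is finite, local, correct on affine functions, and satisfies (1). Then $Df:=f^A(0;\cdot)$ is a calculus, and it determines $f^A$ at every point. Indeed, (1) with $F(y)=y_1+y_2$ shows that adding an affine function to $f$ adds its linear part to $f^A$. We may therefore take $f$ isotone and apply (1) to a translation and its inverse.

(b) A sum rule is much weaker than (D3). The average $D$ of the Ursescu and Clarke derivatives has one. But $\varphi(u):=\min(u,0)$ satisfies $\varphi\circ\varphi=\varphi$ and $D\varphi(1)=1/2$, so (D3) would give $1/2\le1/4$.

**Definition 2.3.** A *scale filter* is a proper filter $\mathcal F$ on $\mathbb R\setminus\{0\}$ that contains the punctured neighborhoods of $0$ and, with each set $S$, contains
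$$S^*:=\{t\mid \lambda t\in S\ \ \forall\lambda\in[1/2,2]\}.$$
Its *Dini derivative* is
$$D^{\mathcal F}f(v):=\inf_{S\in\mathcal F}\ \sup_{t\in S}\ f(tv)/t .$$

Iterating $S\mapsto S^*$ shows that a scale filter is invariant under positive dilations.

**Definition 2.4.** A *modulus* is a nondecreasing Lipschitz function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. An *ideal* is a nonempty set $\mathcal I$ of moduli that is closed under sums and under $\omega\mapsto\omega(2\,\cdot)$, and that contains every modulus dominated near $0$ by one of its members. It is *proper* if it is not the set of all moduli, or equivalently, if it omits $\omega(r)=r$.

For $f\in\mathcal L_n$, $v\in\mathbb R^n$, and $c\in\mathbb R$, put
$$\omega_{f,v,c}(r):=\max\{f(x+tv)-f(x)-ct\mid t\ge0,\ |x|+t\le r\}.$$
The *Clarke derivative modulo* $\mathcal I$ is
$$D_{\mathcal I}f(v):=\inf\{c\mid\omega_{f,v,c}\in\mathcal I\}.$$

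The function $\omega_{f,v,c}$ is a modulus, since it is the maximum of a Lipschitz function vanishing at $0$ over the dilates of a compact convex set containing $0$. We have $D_{\mathcal I}f(v)\le c$ if and only if for each $\varepsilon>0$ there is $\omega\in\mathcal I$ with

$$f(x+tv)-f(x)\le(c+\varepsilon)t+\omega(|x|+t)\quad\text{for all small }x\text{ and }t\ge0. \tag{2}$$

If $\mathcal I$ is not proper, then $D_{\mathcal I}\equiv-\infty$. Call $h\in\mathcal L_n$ *negligible* if $|h(x)|\le\omega(|x|)$ near $0$ for some $\omega\in\mathcal I$. By (2), adding a negligible function to $f$ does not change $D_{\mathcal I}f$. Using the segments that begin or end at $0$, we also obtain

$$f(tv)/t\le c+\omega_{f,v,c}\big((1+|v|)|t|\big)/|t|\qquad(t\ne0). \tag{3}$$

The Ursescu derivative is $D^{\mathcal F}$ for the filter generated by the intervals $(0,\delta)$. The Clarke derivative is $D_{\mathcal I}$ for the ideal of moduli that vanish near $0$. Other ideals are given by the conditions $\omega(r)=o(r)$ and $\omega(r)=O(r^p)$, $p>1$.

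**Proposition 2.5.** *For every scale filter $\mathcal F$ and ideal $\mathcal I$, the rule $\max(D^{\mathcal F},D_{\mathcal I})$ is a calculus. If $\mathcal I$ is proper, then $D_{\mathcal I}$ is a convex calculus.*

*Proof.* Let $f$ have Lipschitz constant $L$. Then $|D^{\mathcal F}f(v)|\le L|v|$ and $D_{\mathcal I}f(v)\le L|v|$. If $\mathcal I$ is proper, (3) gives $D_{\mathcal I}f(v)\ge-L|v|$. Condition (D1) follows from (2) and invariance under dilations. Condition (D2) follows from $\omega_{\ell,v,c}(r)=(\ell(v)-c)_+r$. Applying (2) twice shows that $D_{\mathcal I}f$ is subadditive.

For (D3), let $D$ be either of the two rules in the statement. Put $w_i:=Df_i(v)$, and let $\varepsilon>0$. Below, $M$ depends only on $F$.

For the first rule, $f_i(tv)/t\le w_i+\varepsilon$ for all $i$ on some set in $\mathcal F$. For either sign of $t$, isotonicity gives $F(f(tv))/t\le F(tw)/t+M\varepsilon$. Hence $D^{\mathcal F}(F\circ f)(v)\le DF(w)$.

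For both rules, (2) provides $\omega\in\mathcal I$ such that, for small $x$ and $t\ge0$,
$$\begin{aligned}F(f(x+tv))&\le F(f(x)+tw)+M\varepsilon t+M\omega(|x|+t),\\ F(f(x)+tw)&\le F(f(x))+(DF(w)+\varepsilon)t+\omega(|f(x)|+t).\end{aligned}$$
Since $|f(x)|=O(|x|)$, it follows that $D_{\mathcal I}(F\circ f)(v)\le DF(w)$. ∎

We say that $\mathcal F$ and $\mathcal I$ are *compatible* if each $S\in\mathcal F$ contains a set
$$\{t\mid 0<|t|<\delta,\ \omega(|t|)<|t|\}\qquad(\delta>0,\ \omega\in\mathcal I).$$
This is the normalization needed for uniqueness. It holds automatically when $\mathcal I$ is not proper.

**Theorem 2.6.** *For every calculus $D$ there is exactly one compatible pair, consisting of a scale filter $\mathcal F$ and an ideal $\mathcal I$, such that*
$$Df(v)=\max\{D^{\mathcal F}f(v),\ D_{\mathcal I}f(v)\} \tag{4}$$
*for all $n$, all $f\in\mathcal L_n$, and all $v\in\mathbb R^n$. Conversely, every such pair defines a calculus by (4).*

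The converse is Proposition 2.5. The rest of the proof occupies Sections 3–5, throughout which a calculus $D$ is fixed.

## 3. A Representation by Difference Quotients

We start with some formal consequences of the axioms.

**Lemma 3.1.** (a) *For $\lambda>0$ and linear $\ell$, we have $D(f+g)\le Df+Dg$, $D(\lambda f)=\lambda Df$, and $D(f+\ell)=Df+\ell$.*

(b) *The inequality in* (D3) *holds for $F\in\mathcal L_m$ provided that, for each $i$, either $F$ is nondecreasing in its $i$th variable or $f_i$ is linear.*

*Proof.* For (a), apply (D3) to $F(y)=y_1+y_2$ and $F(y)=\lambda y$. The reverse inequalities follow on using $1/\lambda$ and $-\ell$. For (b), add to $F$ a large multiple of the sum of those variables $y_i$ for which $f_i$ is linear. The result is isotone. Apply (D3) and remove the linear terms by (a). ∎

The next definition follows the use of limits of difference quotients by de Leeuw [3] and Sherbert [9] in the study of Lipschitz spaces.

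**Definition 3.2.** A *probe* $(x,t;v)$ in $\mathbb R^n$ consists of a fixed *velocity* $v\in\mathbb R^n$ and a family of pairs $(x_\alpha,t_\alpha)\in\mathbb R^n\times(0,\infty)$ that tends to $(0,0)$ along an ultrafilter on its index set. The *slope* of $f\in\mathcal L_n$ on the probe is
$$\lim\ \big(f(x_\alpha+t_\alpha v)-f(x_\alpha)\big)/t_\alpha .$$
The probe is *admissible* if every $f\in\mathcal L_n$ has slope at most $Df(v)$. A function $f$ is *tight* for an admissible probe if its slope equals $Df(v)$.

We suppress the index $\alpha$. Limits and the symbols $O$ and $o$ refer to the ultrafilter, and a relation is said to hold if it holds on a set in the ultrafilter. Thus every real family has a limit in $[-\infty,\infty]$, and one of any finite list of exhaustive alternatives holds.

Changing $x$ by $o(t)$ changes no slope. By (D1), if $(x,t;v)$ is admissible, then so is $(x,t/\lambda;\lambda v)$ for $\lambda>0$.

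**Lemma 3.3.** *For every $f\in\mathcal L_n$ and $v\in\mathbb R^n$, there is an admissible probe with velocity $v$ for which $f$ is tight.*

*Proof.* The case $v=0$ is trivial. Otherwise choose a linear $\ell$ with $\ell(v)=1$, and write $\Delta g(x,t):=(g(x+tv)-g(x))/t$. Consider the subsets
$$\{|x|+t<\theta\},\qquad\{\Delta f>Df(v)-\theta\},\qquad\{\Delta g<Dg(v)+\theta\}$$
of $\mathbb R^n\times(0,\infty)$, where $\theta>0$ and $g\in\mathcal L_n$. It suffices to show that they have the finite intersection property, since an ultrafilter containing them is the required probe.

Suppose they do not. Then there are $\theta>0$ and $g_1,\dots,g_m$ such that, whenever $|x|+t<\theta$, either $\Delta f\le Df(v)-\theta$ or $\Delta g_i\ge Dg_i(v)+\theta$ for some $i$. Subtracting multiples of $\ell$, we may assume that $Df(v)=\theta$ and $Dg_i(v)=0$. As $\Delta f$ is bounded, there is $M\ge1$ with
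$$f(x+tv)-f(x)\le M\sum_i\big(g_i(x+tv)-g_i(x)\big)_+$$
for small $x$ and small $t\ge0$. If we add $g_0:=f-\theta\ell$ to the list, this inequality holds for $t<0$ as well.

Next add to the list the coordinates of $\pi(x):=x-\ell(x)v$ and their negatives. Every function in the enlarged list satisfies $Dg_i(v)=0$. Since $y=x+\ell(y-x)v+\pi(y)-\pi(x)$, the Lipschitz property gives a constant $M'$ and a ball $U$ about $0$ such that
$$f(y)-f(x)\le M'\sum_i\big(g_i(y)-g_i(x)\big)_+\qquad(x,y\in U).$$
We now use a one-sided form of McShane's extension formula [7]:
$$F(\xi):=\inf_{x\in U}\Big\{f(x)+M'\sum_i\big(\xi_i-g_i(x)\big)_+\Big\}.$$
This function is finite, Lipschitz, and isotone, and $F\circ g=f$ on $U$. By (D1) and (D3), $\theta=Df(v)\le DF(0)=0$, a contradiction. ∎

Lemma 3.3 has the following consequence:

$$\text{if } f(x+tv)-f(x)\le ct\text{ for all }x\text{ and all }t>0,\ \text{ then }Df(v)\le c. \tag{5}$$

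Such an $f$ is therefore tight for any admissible probe with velocity $v$ on which its slope is $c$. In particular, a function whose difference quotients in the direction $v$ are constant is tight for every admissible probe with that velocity.

**Lemma 3.4.** *If $f_1,\dots,f_m$ are tight for the admissible probe $(x,t;v)$ and $w_i:=Df_i(v)$, then $(f(x),t;w)$ is admissible.*

*Proof.* We have $f(x+tv)=f(x)+tw+o(t)$. So the slope of $F$ on the new probe is the slope of $F\circ f$ on the old one. For isotone $F$, this is at most $DF(w)$ by (D3). Every $F\in\mathcal L_m$ differs from an isotone function by a linear one. ∎

In particular, linear maps preserve admissibility, and coordinates may be permuted or dropped.

We can now name the filter and the ideal that belong to $D$.

**Definition 3.5.** (a) $\mathcal I_D$ is the set of moduli $\omega$ such that $\omega(|s|)=o(t)$ for every admissible probe $((s,u),t;(0,1))$ in $\mathbb R^2$.

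(b) $\mathcal F_D$ is the filter generated by the punctured neighborhoods of $0$ and the sets
$$S(q,\theta):=\{t\ne0\mid q(t)/t<\theta\},\qquad q\in\mathcal L_1,\quad Dq(1)=0,\quad\theta>0.$$

Lemma 3.4, applied to $(s,u)\mapsto(2s,u)$, shows that $\mathcal I_D$ is an ideal. Until $\mathcal F_D$ is known to be proper, we use the convention $\sup\varnothing=-\infty$.

Adding a nonnegative multiple of $u$ to $q(u)$ shows that $S(q,\theta)\in\mathcal F_D$ also when $Dq(1)\le0$. By Lemma 3.1, this applies to $q(u):=f(uv)-uDf(v)$. Hence

$$D^{\mathcal F_D}f(v)\le Df(v). \tag{6}$$

## 4. The Lower Estimate

The analogue of (6) for $\mathcal I_D$ is the main step of the proof. It requires some ways of moving admissible probes.

Let $\mathbb D:=\{1,\frac12,\frac14,\dots\}$. Suppose that the functions $g_r:\mathbb R^n\to\mathbb R$, $r\in\mathbb D$, have a common Lipschitz constant, and that $\sup|g_r|\le Mr$ with $M$ independent of $r$. We *glue* them by setting $g(r,x):=g_r(x)$, interpolating affinely in the first variable, and putting $g(s,x):=0$ for $s\le0$ and $g(s,x):=g_1(x)$ for $s\ge1$. Then $g\in\mathcal L_{n+1}$. In particular, constants $\beta_r$ with $|\beta_r|\le Mr$ glue to a Lipschitz function of $s$.

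In the next lemma $\delta$, $j$, and $r$ may depend on the index of the probe.

**Lemma 4.1.** (a) *Let $(x,t;v)$ be admissible, $\ell$ linear, and $\delta\in\mathbb D$. If $\ell(x)/\delta$ and $\ell(x+tv)/\delta$ have limits in $(0,\infty)$, then $((\delta,x),t;(0,v))$ is admissible.*

(b) *Let $((\delta,x,u),t;(0,v,1))$ be admissible, with $\delta\in\mathbb D$ and $t=O(\delta)$. If $j$ is an integer with $u-j\delta=O(\delta)$, then $((x,u-j\delta),t;(v,1))$ is admissible.*

(c) *If $g$ is obtained by gluing and $Dg(0,v)>0$, then $g$ is tight for an admissible probe $((r,x),t;(0,v))$ with $r\in\mathbb D$.*

*Proof.* (a) Choose an integer $N\ge1$ such that both ratios lie in $[2^{-N},2^N]$. The integer $\log_2\delta$ lies in a fixed residue class modulo $2N+1$. Let $\psi$ vanish on $(-\infty,0]$, equal $2^i$ on $[2^{i-N},2^{i+N}]$ for each $i$ in this class, and be affine on the gaps. Then $\psi$ is nondecreasing and Lipschitz, and $\psi\circ\ell$ equals $\delta$ at both $x$ and $x+tv$. One of the functions $\pm\psi\circ\ell$ is nonincreasing in the direction $v$, and so is tight by (5). Apply Lemma 3.4 to this function and the coordinates of $x$, and change a sign if necessary.

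(b) Choose an integer $N$ with $|u-j\delta|+t\le N\delta$. We have $j\equiv j_0\pmod{4N}$ for a fixed $j_0$. Let $\varphi$ be the $1$-Lipschitz triangular wave of period $4N$ with $\varphi(y)=y-j_0$ for $|y-j_0|\le N$. Glue the functions $(x,u)\mapsto r\varphi(u/r)$, $r\in\mathbb D$. The result has difference quotients at most $1$ in the direction $(0,v,1)$. It equals $u-j\delta$ and $u+t-j\delta$ at the two ends of the probe. It is thus tight, and Lemma 3.4 applies.

(c) By Lemma 3.3, $g$ is tight for some admissible probe $((s,x),t;(0,v))$. Since the slope is positive, $s>0$. The difference quotient at $s$ is a convex combination of those at the two adjacent points of $\mathbb D$. Let $r$ be the one with the larger quotient. By (a), we may adjoin $r$ and then drop $s$. The slope of $g$ does not decrease, so $g$ remains tight. ∎

For $r\in\mathbb D$, we abbreviate $((r,u),t;(0,1))$ to $[r,u,t]$. Let $\lambda>0$ be fixed, and let $\beta_r$ be constants with $|\beta_r|\le Mr$. Gluing the $\beta_r$ and using Lemma 3.4, we see that

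$$\text{if }[r,u,t]\text{ is admissible, so is }[r,\lambda u+\beta_r,\lambda t]. \tag{7}$$

The idea of the next proof is this. If $c>Df(v)$ and $\omega_{f,v,c}(r)>0$, then $f$ rises too fast along some segment at scale $r$, and admissible probes must fail to detect the rise. We repeat the rise periodically at all smaller scales. This produces a function that rules out every admissible probe at scale $r$ that is as short as the segment.

**Proposition 4.2.** *For all $f$ and $v$, we have $D_{\mathcal I_D}f(v)\le Df(v)$.*

*Proof.* Let $c>Df(v)$ and $\omega:=\omega_{f,v,c}$. We must show that $\omega\in\mathcal I_D$. We may assume that $\omega(r)>0$ for all $r>0$.

For $r\in\mathbb D$, take a pair $(x,t)$ that attains $\omega(r)$. Among the subintervals of $[0,t]$, choose one, $[\tau,\tau+a_r]$, over which $u\mapsto f(x+uv)-cu$ has the largest increment. On this subinterval the function is least at the left end and greatest at the right end. Put $x_r:=x+\tau v$ and
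$$\gamma_r(u):=\frac{f(x_r+uv)-f(x_r)-uDf(v)}{c-Df(v)}\qquad(u\in\mathbb R).$$
Then $0<a_r\le r$, and the ratios $|x_r|/r$ and $\omega(r)/a_r$ are bounded. The $\gamma_r$ have a common Lipschitz constant $L$, and

$$\gamma_r(0)=0,\qquad\gamma_r(u)\ge u,\qquad\gamma_r(a_r)-\gamma_r(a_r-u)\ge u\qquad(0\le u\le a_r). \tag{8}$$

Glue the vectors $x_r$, coordinate by coordinate, to a map $x(s)$. The coordinates of $x(s)+uv$ are tight for every admissible $[r,u,t]$, so $(x_r+uv,t;v)$ is admissible. Testing this probe on $f$ gives

$$\lim\ \big(\gamma_r(u+t)-\gamma_r(u)\big)/t\le0\quad\text{for every admissible }[r,u,t]. \tag{9}$$

*Step 1. There is no admissible $[r,u,t]$ with $t=O(a_r)$ and $\lim u/t\in[-1,0]$.*

Suppose there is one. Changing $u$ by $o(t)$ and using (7), we may assume that $u=\lambda t$ with $\lambda\in[-1,0]$ fixed, and that $t\le a_r$. If $\lambda=0$, then (8) contradicts (9). If $\lambda=-1$, the same contradiction arises for $[r,a_r-t,t]$, which is admissible by (7).

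Let $-1<\lambda<0$. Glue the functions
$$h_r(u):=\operatorname{med}\big(0,\gamma_r(u_+),a_r\big)$$
to a function $h$. By (8), its slope on our probe is at least $1+\lambda$, so $d:=Dh(0,1)>0$. By Lemma 4.1(c), $h$ is tight for some admissible $[r',u',t']$. Since $d>0$ and $0\le h_r\le a_r$, we have $t'=O(a_{r'})$.

If $u'\ge0$, then
$$h_{r'}(u'+t')-h_{r'}(u')\le\big(\gamma_{r'}(u'+t')-\gamma_{r'}(u')\big)_+,$$
and (9) gives $d\le0$. Hence $u'<0$ and $h_{r'}(u')=0$. Lemma 3.4, applied to $(s,u)\mapsto(s,h(s,u))$, now shows that $[r',0,dt']$ is admissible. This is the case $\lambda=0$, which has been excluded.

*Step 2. A test function.*

Let $b_r$ be the largest element of $\mathbb D$ not exceeding $a_r$. For $\delta\in\mathbb D$ with $\delta\le b_r$, let $P_{r,\delta}$ be the function of period $\delta$ given by
$$P_{r,\delta}(u):=\gamma_r(u)-u\,\gamma_r(\delta)/\delta\qquad(0\le u\le\delta).$$
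It is $2L$-Lipschitz and bounded by $2L\delta$.

Define $P_r(w,u)$ to be $P_{r,\delta}(u)$ when $|w|=\delta$, and $0$ when $w=0$. Interpolate affinely in $|w|$, and let $P_r$ be independent of $w$ for $|w|\ge b_r$. The $P_r$ have a common Lipschitz constant. Glue the functions
$$g_r(w,u):=\operatorname{med}\big(0,\ u+P_r(w,u),\ (b_r-|w|)_+\big)$$
to a function $g\in\mathcal L_3$, and let $M>0$ be a Lipschitz constant for $g$. We claim that

$$Dg(0,\eta,1)\le M\eta\qquad\text{for every }\eta>0. \tag{10}$$

Suppose not. By Lemma 4.1(c), $g$ has slope greater than $M\eta$ on an admissible probe $((r,w,u),t;(0,\eta,1))$ with $r\in\mathbb D$. Since $0\le g_r\le a_r$, we have $t=O(a_r)$. Holding $w$ fixed changes the difference quotient by at most $M\eta$, so
$$\lim\ \big(g_r(w,u+t)-g_r(w,u)\big)/t>0 .$$
It follows that $|w|<b_r$ and $\lim\,(P_r(w,u+t)-P_r(w,u))/t>-1$.

By Lemma 3.4, $[r,w/\eta,t]$ is admissible. By Step 1, the limit of $w/(\eta t)$ lies outside $[-1,0]$. Therefore $w\ne0$, $t=O(|w|)$, and $(w+\eta t)/w$ has a limit in $(0,\infty)$.

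Now $P_r(w,\cdot)$ is a convex combination of two functions $P_{r,\delta}$ with $|w|/2\le\delta\le2|w|$ and $\delta\le b_r$. Choosing the one with the larger increment, we obtain

$$\lim\ \big(P_{r,\delta}(u+t)-P_{r,\delta}(u)\big)/t>-1. \tag{11}$$

By Lemma 4.1(a), with $\ell=\pm w$, we may adjoin $\delta$ to the probe. Let $\bar u\in[0,\delta)$ be the remainder of $u$ modulo $\delta$. Applying Lemma 4.1(b) and dropping $w$, we find that both $[r,\bar u,t]$ and $[r,\bar u-\delta,t]$ are admissible. Step 1, applied to the second, gives $\bar u+t<\delta$. So the limit in (11) equals
$$\lim\ \big(\gamma_r(\bar u+t)-\gamma_r(\bar u)\big)/t-\lim\gamma_r(\delta)/\delta .$$
By (9) and (8), this is at most $-1$. The contradiction proves (10).

*Step 3. Conclusion.*

Suppose that $\omega\notin\mathcal I_D$. Then some admissible probe $((s,u),t;(0,1))$ has $t=O(\omega(|s|))$, and in particular $s\ne0$. Let $r\in\mathbb D$ satisfy $r/2<|s|\le r$. By Lemma 4.1(a), $[r,u,t]$ is admissible, and $t=O(b_r)$. By (7), we may assume that $t\le b_r/2$.

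The constants $b_r/2$ glue to a tight function, so we may adjoin the coordinate $\delta:=b_r/2$. Lemma 4.1(b) then yields an admissible probe

$$[r,u,t]\quad\text{with}\quad 0\le u<u+t\le b_r. \tag{12}$$

Let $\eta>0$ and $p(s,u):=\eta\min(u,0)$. The probe $[r,u-b_r,t]$ is admissible by (7), and $p$ has slope $\eta$ on it. Together with (5), this gives $Dp(0,1)=\eta$.

The function $G(s,w,u):=g(s,w,u)+Mw$ is nondecreasing in $w$. Put $\Phi(s,u):=G(s,p(s,u),u)$. For $0\le u\le b_r$ we have $\Phi(r,u)=g_r(0,u)=u$, so $\Phi$ has slope $1$ on the probe (12). By Lemma 3.1 and (10),
$$1\le D\Phi(0,1)\le DG(0,\eta,1)\le2M\eta .$$
This is false for small $\eta$. ∎

## 5. The Upper Estimate

We next show that the two lower bounds account for all of $D$. In this section points are written $(z,u)$ with $u\in\mathbb R$, and $e:=(0,1)$.

**Lemma 5.1.** *Let $\mathcal I$ be an ideal and suppose that $\omega_{g,e,0}\in\mathcal I$. Then $g=\mu+h$, where $\mu$ and $h$ are Lipschitz, $\mu$ is nonincreasing in $u$, and for some $\omega\in\mathcal I$,*
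$$h(z,0)=0,\qquad u\,h(z,u)\ge0,\qquad|h(z,u)|\le\omega(|z|+|u|).$$

*Proof.* Let $\mu(z,u)$ be the minimum of $g(z,\cdot)$ on $[0,u]$ if $u\ge0$, and its maximum on $[u,0]$ if $u\le0$. Take $h:=g-\mu$ and $\omega:=\omega_{g,e,0}(2\,\cdot)$. ∎

**Lemma 5.2.** *If $H$ is Lipschitz and $|H(z,u)|\le\omega(|z|)$ for some $\omega\in\mathcal I_D$, then $DH(e)=0$.*

*Proof.* Take an admissible probe $((z,u),t;e)$ for which $H$ is tight. The functions $|z|$ and $u$ are tight, so $((|z|,u),t;(0,1))$ is admissible. Hence $\omega(|z|)=o(t)$, and $H$ has slope $0$. ∎

**Proposition 5.3.** *For all $f$ and all $v\ne0$,*
$$Df(v)\le\max\{D^{\mathcal F_D}f(v),\ D_{\mathcal I_D}f(v)\}.$$

*Proof.* All three derivatives commute with invertible linear changes of variable and with the addition of linear functions. If the assertion fails, we may thus assume that $v=e$, that $Df(e)=0$, and that both terms on the right are less than $-\varepsilon$ for some $\varepsilon>0$. Apply Lemma 5.1 to write $f+\varepsilon u=\mu+h$, with a modulus $\omega\in\mathcal I_D$.

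By the definition of $\mathcal F_D$, there are $\theta>0$ and $q_1,\dots,q_m\in\mathcal L_1$, with $Dq_i(1)=0$, such that each small $u\ne0$ satisfies
$$f(0,u)/u<-\varepsilon\qquad\text{or}\qquad q_i(u)/u\ge\theta\ \text{ for some }i.$$
For $p\in\mathbb R$ and $y\in\mathbb R^m$, put
$$R_\pm(z,p,y):=M\Big(|z|+|p|+\sum_i(y_i)_\pm\Big).$$
Since $f$ is Lipschitz, we may choose $M$ so large that, near the origin,

$$|z|+|u|\le R_\pm\big(z,f(z,u),q(u)\big)\qquad\text{whenever }\pm u\ge0. \tag{13}$$

Define
$$H(z,p,y,u):=\operatorname{med}\big(-\omega(R_-(z,p,y)),\ h(z,u),\ \omega(R_+(z,p,y))\big).$$
This function is Lipschitz and is nondecreasing in each $y_i$. By (13) and Lemma 5.1,
$$H\big(z,f(z,u),q(u),u\big)=h(z,u)$$
near the origin. By Lemma 5.2, $DH(0,0,0,1)=0$.

Let $L$ be a Lipschitz constant for $H$. Then $H+Lp$ is nondecreasing in $p$ and in each $y_i$. Since $Df(e)=0$, and since Lemma 3.1(b) shows that the functions $(z,u)\mapsto q_i(u)$ also have derivative $0$ at $e$, that lemma gives
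$$D(h+Lf)(e)\le D(H+Lp)(0,0,0,1)=0 .$$
Also $D\mu(e)\le0$ by (5). Adding, we obtain
$$0\ge D\big((1+L)f+\varepsilon u\big)(e)=\varepsilon,$$
a contradiction. ∎

*Proof of Theorem 2.6.* *Existence.* By (6) and Propositions 4.2 and 5.3, formula (4) holds for $v\ne0$ with $\mathcal F:=\mathcal F_D$ and $\mathcal I:=\mathcal I_D$.

Let $Dq(1)=0$ and $\theta>0$. By Proposition 4.2, $\omega:=\omega_{q,1,\theta/2}$ belongs to $\mathcal I$. By (3), $S(q,\theta)$ contains every $t$ with $(2/\theta)\,\omega(2|t|)<|t|$. Since $\mathcal I$ is closed under sums, the compatibility condition holds.

If $\varnothing\in\mathcal F$, compatibility makes $\mathcal I$ improper, and the right side of (4) is $-\infty$. This is impossible, so $\mathcal F$ is proper. It follows that (4) also holds for $v=0$.

The functions $q_\lambda(t):=q(\lambda t)/\lambda$ satisfy $Dq_\lambda(1)=0$. Moreover, $q_\lambda(t)/t$ is Lipschitz in $\lambda\in[1/2,2]$, uniformly in $t$. So $S(q,\theta)^*$ contains a finite intersection of sets $S(q_\lambda,\theta/2)$. The operation $S\mapsto S^*$ preserves inclusions and intersections, and hence $\mathcal F$ is a scale filter.

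*Uniqueness.* Let $(\mathcal F,\mathcal I)$ be any compatible pair satisfying (4). For a modulus $\omega$, put $\chi_\omega(s,u):=\operatorname{med}(0,u,\omega(|s|))$. We claim that

$$\omega\in\mathcal I\iff D\chi_\omega(0,1)\le0. \tag{14}$$

If $\omega\in\mathcal I$, then $\chi_\omega$ is negligible and vanishes on the line $s=0$, so the inequality holds. Conversely, assume the inequality, and apply (2) with $x=(s,0)$, $t=\omega(s)$, and $\varepsilon=1/2$. We find $\omega'\in\mathcal I$ with $\omega(s)\le2\omega'(s+\omega(s))$ for small $s>0$. Thus $\omega\in\mathcal I$, and $D$ determines $\mathcal I$.

Since $D^{\mathcal F}\le D$, we have $\mathcal F_D\subset\mathcal F$. For the reverse inclusion, let $S\in\mathcal F$ and put
$$q(t):=\operatorname{sgn}(t)\,\big(|t|/2-\operatorname{dist}(t,\mathbb R\setminus S)\big)_+ .$$
Then $q\in\mathcal L_1$, $|q(t)|\le|t|$, and $q$ vanishes on $S^*\in\mathcal F$. Compatibility, applied to $S^*$, shows that $q$ is negligible. So $Dq(1)=0$ by (4). As $q(t)/t=1/2$ for nonzero $t\notin S$, we have $S\supset S(q,1/2)$. Hence $\mathcal F=\mathcal F_D$. ∎

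## 6. Special Cases: Convex and Monotone Derivatives

For a convex calculus, $Df$ is the support function of the nonempty compact convex *subgradient*
$$\partial^Df:=\{\xi\mid\langle\xi,v\rangle\le Df(v)\ \ \forall v\}.$$
In this case the filter disappears from (4), and the subgradient is Clarke's modulo negligible functions.

**Theorem 6.1.** *The map $\mathcal I\mapsto D_{\mathcal I}$ is a bijection from the proper ideals onto the convex calculi, and $\mathcal I\subset\mathcal J$ if and only if $D_{\mathcal J}\le D_{\mathcal I}$. For $D=D_{\mathcal I}$,*
$$\partial^Df=\bigcap\{\partial^T(f+h)(0)\mid h\text{ is negligible}\}. \tag{15}$$

*Proof.* Let $D$ be convex, with pair $(\mathcal F,\mathcal I)$, and let $\omega\in\mathcal I$. The function $h(x_1,x_2):=\omega(\min(|x_1|,|x_2|))$ is negligible and vanishes on both axes. By (4), $D(\pm h)$ vanishes at $(1,0)$ and $(0,1)$. By convexity, $D(\pm h)(1,1)\le0$. Therefore $\omega(|t|)/t\to0$ along $\mathcal F$. Hence $\mathcal I$ is proper, and (3) gives $D^{\mathcal F}\le D_{\mathcal I}$. Thus $D=D_{\mathcal I}$.

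The converse is Proposition 2.5. The proof of (14) applies to $D=D_{\mathcal I}$ for every proper ideal, and this gives injectivity and the assertion about order.

For negligible $h$, we have $D_{\mathcal I}f=D_{\mathcal I}(f+h)\le(f+h)^T(0;\cdot)$. If $v\ne0$ and $c>D_{\mathcal I}f(v)$, choose coordinates with $v=e$ and apply Lemma 5.1 to $f-cu$. This gives a negligible $h$ with $(f-h)^T(0;v)\le c$. So $D_{\mathcal I}f(v)=\inf_h(f+h)^T(0;v)$, which implies (15). ∎

Recall that the Michel–Penot derivative [8] is
$$f^\diamond(v):=\sup_w\ \limsup_{t\downarrow0}\ \big(f(tw+tv)-f(tw)\big)/t .$$

**Corollary 6.2.** *There is exactly one convex calculus for which $\partial^Df$ is a singleton if and only if $f$ is differentiable at $0$. It is the Michel–Penot derivative.*

*Proof.* Let $\mathcal O$ be the ideal of moduli that are $o(r)$. Taking $x=tw$ in (2) gives $f^\diamond\le D_{\mathcal O}f$. Conversely, suppose that $\omega_{f,v,c}\notin\mathcal O$. Then there are $\theta>0$ and $(x_j,t_j)\to0$ with
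$$f(x_j+t_jv)-f(x_j)-ct_j>\theta(|x_j|+t_j).$$
The Lipschitz property makes $x_j/t_j$ bounded, and a cluster point $w$ shows that $f^\diamond(v)\ge c$. Thus $f^\diamond=D_{\mathcal O}f$.

If $f$ is differentiable at $0$ with derivative $\ell$, then $f-\ell$ is negligible for $\mathcal O$, so $D_{\mathcal O}f=\ell$. If $D_{\mathcal O}f$ is a linear function $\ell$, then (3), applied to $\pm v$, gives $f(tv)/t\to\ell(v)$ for every $v$. For a Lipschitz function on $\mathbb R^n$, this implies differentiability.

Now let $D=D_{\mathcal I}$ have the stated property. If $\omega\in\mathcal I$, the even function $\omega(|\cdot|)$ has subgradient $\{0\}$. It is then differentiable at $0$, so $\omega\in\mathcal O$. If $\omega\in\mathcal O$, then $\chi_\omega$ is differentiable at $0$, so $D\chi_\omega$ is linear. Since $\chi_\omega(0,\cdot)=0$, formula (4) gives $D\chi_\omega(0,\pm1)\ge0$. Hence $D\chi_\omega(0,1)=0$, and $\omega\in\mathcal I$ by (14). ∎

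Ward [15, Sect. 4] points out that the proofs of Clarke chain rules for nonisotone Lipschitz $F$ depend on the mean value theorem and on upper semicontinuity. For Lipschitz data, the classification shows that the isotone rule already implies the general one.

**Corollary 6.3.** *Let $D$ be a convex calculus. For all $f_1,\dots,f_m\in\mathcal L_n$ and all $F\in\mathcal L_m$, isotone or not,*
$$\partial^D(F\circ f)\subset\operatorname{co}\Big\{\sum\lambda_i\xi_i\ \Big|\ \lambda\in\partial^DF,\ \xi_i\in\partial^Df_i\Big\}.$$

*Proof.* Write $D=D_{\mathcal I}$. Call a probe *long* if $\omega(|x|+t)=o(t)$ for all $\omega\in\mathcal I$. By (2), long probes are admissible.

Fix $v$, and put $g:=F\circ f$. For each $\omega\in\mathcal I$ and $\theta\in(0,1)$, the definition of $D_{\mathcal I}$ provides $(x,t)$ with $|x|+t<\theta$ and
$$g(x+tv)-g(x)>(Dg(v)-\theta)t+\omega(|x|+t)/\theta .$$
Then $t>0$ and $\omega(|x|+t)\le M\theta t$, where $M$ depends only on $g$ and $v$. Direct the pairs $(\omega,\theta)$ by increasing $\omega$ and decreasing $\theta$, and take an ultrafilter containing the tails. We obtain a long probe $(x,t;v)$ for which $g$ is tight.

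Let $w_i$ be the slope of $f_i$ on this probe. The probes $(x+tv,t;-v)$ and $(f(x),t;w)$ are also long. Hence $-Df_i(-v)\le w_i\le Df_i(v)$, so $w_i=\langle\xi_i,v\rangle$ for some $\xi_i\in\partial^Df_i$. Moreover, $Dg(v)\le DF(w)=\langle\lambda,w\rangle$ for some $\lambda\in\partial^DF$. This is the required inequality between the support functions of two compact convex sets. ∎

Call a calculus *monotone* if $f\le g$ implies $Df\le Dg$ for $f,g\in\mathcal L_n$. This holds for calculi that come from tangent cones preserving inclusions of sets.

**Corollary 6.4.** *The monotone calculi are exactly the derivatives $D^{\mathcal F}$ with $(0,\infty)\in\mathcal F$. The Ursescu derivative is the largest of them.*

*Proof.* Let $D$ be monotone, with pair $(\mathcal F,\mathcal I)$. For every modulus $\omega$ we have $\chi_\omega(s,u)\le\omega(|s|)$, so $D\chi_\omega(0,1)\le0$ by (5). By (14), $\mathcal I$ is improper and $D=D^{\mathcal F}$. The inequality $\min(u,0)\le0$ then forces $(0,\infty)\in\mathcal F$. The remaining assertions are clear from Definition 2.3. ∎

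**Corollary 6.5.** *Every convex calculus dominates a minimal convex calculus, but no calculus lies below all the convex ones.*

*Proof.* The union of a chain of proper ideals is proper. The first assertion follows from Zorn's lemma and Theorem 6.1.

For the second, put $s_j:=2^{-j^2}$ for $j\ge0$. Let $E_1$ and $E_2$ be the unions of the intervals $[s_{j+1},s_j]$ over odd and even $j$, respectively. The moduli
$$\omega_i(r):=\sup_{a\in E_i}\min\big(a,(2r-a)_+\big)$$
satisfy $\max(\omega_1(r),\omega_2(r))\ge r$ on $(0,1]$. If $(s_{j+1},s_j)$ is a gap of $E_i$, then $\omega_i\le s_{j+1}$ on $[0,s_j/2]$. So, for every $M$, $\omega_i(Mr)/r\to0$ along the points $r=\sqrt{s_js_{j+1}}$ of these gaps. Each $\omega_i$ therefore generates a proper ideal $\mathcal I_i$.

A calculus below both $D_{\mathcal I_1}$ and $D_{\mathcal I_2}$ would have $\omega_i(|t|)/t\to0$ along its filter for $i=1,2$. This is impossible. ∎

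*Remark 6.6.* Every convex calculus comes from a tangent cone. For $0\in C\subset\mathbb R^n$, let $d_C$ be the distance function and put
$$T_{\mathcal I}(C,0):=\{v\mid D_{\mathcal I}d_C(v)\le0\}.$$
This is a closed convex cone containing $T(C,0)$. By (3) and the properness of $\mathcal I$, it lies in the contingent cone. Replacing $x$ by a nearest point of $\operatorname{cl}C$ shows that, to decide membership, (2) need only be checked for $x\in\operatorname{cl}C$. When $C=\operatorname{epi}f$ with $f\in\mathcal L_n$, the distance $d_C(x,r)$ is comparable to $(f(x)-r)_+$. Hence $T_{\mathcal I}(\operatorname{epi}f,0)=\operatorname{epi}D_{\mathcal I}f$.

## 7. Conclusion

For Lipschitz functions on Euclidean spaces, Theorem 2.6 lists every derivative that satisfies (D1), (D2), and Ward's chain rule. The Ursescu and Clarke derivatives are the prototypes of the only two mechanisms that produce such a rule. By Theorem 6.1, choosing a convex subgradient with this rule amounts to choosing which remainders to ignore.

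The theorem constrains any theory for extended-real-valued functions, or for more general spaces, that restricts to a calculus in our sense. It does not classify the possible extensions to those settings.

## References

1. S. Artstein-Avidan, H. König, and V. Milman, The chain rule as a functional equation, *J. Funct. Anal.* **259** (2010), 2999–3024.
2. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
3. K. de Leeuw, Banach spaces of Lipschitz functions, *Studia Math.* **21** (1961), 55–66.
4. A. D. Ioffe, Approximate subdifferentials and applications. I. The finite-dimensional theory, *Trans. Amer. Math. Soc.* **281** (1984), 389–416.
5. A. D. Ioffe, On the theory of subdifferentials, *Adv. Nonlinear Anal.* **1** (2012), 47–120.
6. H. König and V. Milman, "Operator Relations Characterizing Derivatives," Birkhäuser, Cham, 2018.
7. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.
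8. P. Michel and J.-P. Penot, Calcul sous-différentiel pour des fonctions lipschitziennes et non lipschitziennes, *C. R. Acad. Sci. Paris Sér. I Math.* **298** (1984), 269–272.
9. D. R. Sherbert, The structure of ideals and point derivations in Banach algebras of Lipschitz functions, *Trans. Amer. Math. Soc.* **111** (1964), 240–272.
10. J. S. Treiman, Shrinking generalized gradients, *Nonlinear Anal.* **12** (1988), 1429–1450.
11. J. S. Treiman, An infinite class of convex tangent cones, *J. Optim. Theory Appl.* **68** (1991), 563–581.
12. C. Ursescu, Tangent sets' calculus and necessary conditions for extremality, *SIAM J. Control Optim.* **20** (1982), 563–574.
13. D. E. Ward, Convex subcones of the contingent cone in nonsmooth calculus and optimization, *Trans. Amer. Math. Soc.* **302** (1987), 661–682; corrigendum, **311** (1989), 429–431.
14. D. E. Ward, Which subgradients have sum formulas?, *Nonlinear Anal.* **12** (1988), 1231–1243.
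15. D. E. Ward, Chain rules for nonsmooth functions, *J. Math. Anal. Appl.* **158** (1991), 519–538.
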